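# On the Minimum Sparsity of Integer Formulations: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum sparsity of a nonempty set $X \subsetneq \{0,1\}^n$ is the least $s$ such that $X$ has an integer formulation, without additional variables, with at most $s$ non-zeros per inequality. A 2017 theorem of Hojny, Lüthen, and Pfetsch expresses this number through a covering of the infeasible binary points by maximal infeasible faces of the cube. Their statement treats this covering as unique. It need not be, and their formula in terms of all maximal infeasible faces fails in dimension five. We prove that the formula holds for every such $X$ once a best covering is chosen, which gives the original statement whenever the covering is unique. The proof takes two short paragraphs and uses no auxiliary results.

## 1 Introduction

Let $X \subseteq \{0,1\}^n$ be *non-trivial*, i.e., neither empty nor all of $\{0,1\}^n$. An *integer formulation* of $X$ is a finite real system $Ax \le b$ with

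$$X = \{x \in \mathbb{Z}^n : Ax \le b\}.$$

It is *$s$-sparse* if no row of $A$ has more than $s$ non-zeros. The least $s$ for which such a formulation exists is the *minimum sparsity* $\sigma(X)$.

Sparse inequalities have been studied both for approximating and for describing feasible sets. For example, Dey et al. [4] bound the error made by approximating a polytope with its valid sparse inequalities. For exact formulations, the main result of Hojny, Lüthen, and Pfetsch [6, Theorem 18] is

$$\sigma(X) = n - \operatorname{micb}(X). \tag{1}$$

Here $\operatorname{micb}(X)$ is the least dimension of a face in the maximal irredundant infeasible face covering of $X$; we recall these terms in Section 2. Their proof rests on three lemmata: uniqueness of this covering, a statement on joins of faces proved by induction on $n$, and an analysis of the normal cones of the cube.

In this article, we correct the statement and simplify its proof. A correction is unavoidable, because the uniqueness lemma is false. Moreover, if $\operatorname{micb}(X)$ is read as the least dimension of any maximal infeasible face, which [6] offers as an equivalent definition, then (1) is false for $n=5$. We therefore maximize over the coverings. With this definition we prove (1) for all non-trivial $X$, and nothing changes for sets whose covering is unique.

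The simplification comes from the choice of face. The proof in [6] assigns to an inequality the face on which its left-hand side is maximal, and must then relate this face to the other points that are cut off. We start from an infeasible point, take a row that it violates, and free all coordinates outside the support of that row. The resulting face is infeasible and contains the point by construction, so none of the three lemmata is needed.

The ingredients are not new. The observation that a row ignores coordinates outside its support is used in [6, Lemma 11] for the neighbors of a point, and it underlies the description of sparse closures in [4]. The inequalities we use are the canonical cuts of Balas and Jeroslow [1], and the upper bound is essentially the construction in [6, Theorem 18 and Remark 19]. Our argument is the counterpart, for linear inequalities, of the standard fact that the 0-certificate complexity of a Boolean function is the least clause width of a conjunctive normal form. For these two descriptions see, e.g., Buhrman and de Wolf [2] and Haviv and Parnas [5, Section 2.3].

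Hojny, Lüthen, and Pfetsch returned to minimum sparsity in [7]. Only the abstract and opening of that article were available to us. Our comparison and counterexample thus concern [6] alone, and we claim no priority over [7] for the correction or the argument.

Section 2 contains the definitions, and Section 3.1 contains the theorem with its complete proof. Section 3.2, which that proof does not use, gives the counterexample and cases in which the original formula remains valid.

## 2 Basics of Infeasible Face Coverings

Write $[n] := \{1,\dots,n\}$. The nonempty faces of $[0,1]^n$ are the sets

$$F(y,I) := \{x \in [0,1]^n : x_i = y_i \text{ for all } i \in I\}, \qquad y \in \{0,1\}^n,\ I \subseteq [n],$$

and $\dim F(y,I) = n - |I|$. The following notions are those of [6, Definition 14], with shortened names.

**Definition 1.** Let $X \subseteq \{0,1\}^n$ be non-trivial. A nonempty face of $[0,1]^n$ is *infeasible* if it is disjoint from $X$. It is a *maximal infeasible face* if, in addition, no other infeasible face contains it. A *maximal covering* is a set $\mathcal{F}$ of maximal infeasible faces whose union contains $\{0,1\}^n \setminus X$.

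In [6], a covering is called *irredundant* if none of its members properly contains another. Every maximal covering has this property, so we omit the word. Each infeasible binary point is itself an infeasible face and thus lies in a maximal one. Hence the set of all maximal infeasible faces is a maximal covering.

**Definition 2.** For non-trivial $X \subseteq \{0,1\}^n$, let

$$\operatorname{micb}^*(X) := \max_{\mathcal{F}} \, \min_{F \in \mathcal{F}} \dim F,$$

where $\mathcal{F}$ ranges over the maximal coverings.

If there is only one maximal covering, this is exactly the definition of $\operatorname{micb}(X)$ in [6].

## 3 Sparse Formulations

### 3.1 Characterization of Minimum Sparsity

**Theorem 3.** *Every non-trivial set $X \subseteq \{0,1\}^n$ satisfies*

$$\sigma(X) = n - \operatorname{micb}^*(X).$$

*This sparsity is attained by a formulation with left-hand side coefficients in $\{0,\pm1\}$.*

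*Proof.* Consider any $s$-sparse integer formulation of $X$. For each $y \in \{0,1\}^n \setminus X$, choose a row $a^\top x \le \beta$ that $y$ violates, and let $I := \{i : a_i \neq 0\}$. Every $x \in F(y,I)$ has $a^\top x = a^\top y > \beta$. Thus $F(y,I)$ is an infeasible face of dimension at least $n-s$ that contains $y$. Enlarging each of these faces to a maximal infeasible face yields a maximal covering. Hence $\operatorname{micb}^*(X) \ge n-s$.

Conversely, let $\mathcal{F}$ attain the maximum in Definition 2. For each face $F(y,I) \in \mathcal{F}$, take the inequality

$$\sum_{i \in I:\, y_i = 0} x_i + \sum_{i \in I:\, y_i = 1} (1-x_i) \ge 1. \tag{2}$$

For binary $x$, the left-hand side counts the $i \in I$ with $x_i \ne y_i$, so $x$ violates (2) exactly if $x \in F(y,I)$. These inequalities and the bounds $0 \le x_i \le 1$ therefore form an integer formulation of $X$ with left-hand side coefficients in $\{0,\pm1\}$. Inequality (2) has $|I| \le n - \operatorname{micb}^*(X)$ non-zeros. The bounds are no denser, since $X \neq \emptyset$ forces $|I| \ge 1$. Hence $\sigma(X) \le n - \operatorname{micb}^*(X)$. $\square$

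**Remark 4.** There is no need to search over coverings. An optimal one is obtained by choosing, for each infeasible binary point, an infeasible face of largest dimension containing it. Theorem 3 thus reads

$$\sigma(X) = \max_{y \in \{0,1\}^n \setminus X} \ \min \{|I| : F(y,I) \cap X = \emptyset\}. \tag{3}$$

The right-hand side is the 0-certificate complexity of the indicator function of $X$. It is also the quantity that [6, Theorem 20] evaluates for the traveling salesman problem.

### 3.2 Comparison with the Original Statement

Let $\mu(X)$ be the least dimension of a maximal infeasible face. This is the second description of $\operatorname{micb}(X)$ in [6]. Since the set of all maximal infeasible faces is a maximal covering, we have $\operatorname{micb}^*(X) \ge \mu(X)$, and Theorem 3 gives

$$\sigma(X) \le n - \mu(X). \tag{4}$$

The next example shows that (4) can be strict. It exploits the familiar fact that resolving two clauses of length three can produce a prime implicate of length four; see Crama and Hammer [3] for background. We write points and faces as strings, with $*$ marking a free coordinate.

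**Example 5.** Let $X := \{x \in \{0,1\}^5 : x \ne 0,\ x_5 = \max\{x_3,x_4\}\}$. Together with the bounds $0 \le x_i \le 1$, the inequalities

$$x_3 \le x_5, \qquad x_4 \le x_5, \qquad x_5 \le x_3 + x_4, \qquad x_1 + x_2 + x_5 \ge 1$$

form an integer formulation of $X$, so $\sigma(X) \le 3$. The edge $H := 0000{*}$ is infeasible. It is maximal, because freeing any of its fixed coordinates admits one of the feasible points

$$10000, \qquad 01000, \qquad 00101, \qquad 00011. \tag{5}$$

Consequently, $n - \mu(X) \ge 4 > \sigma(X)$.

To see explicitly that the uniqueness claim [6, Lemma 15] fails, consider the infeasible faces

$$F_1 := {*}{*}1{*}0, \qquad F_2 := {*}{*}{*}10, \qquad F_3 := {*}{*}001, \qquad G := 00{*}{*}0.$$

Each is maximal, again because freeing a fixed coordinate admits a point of (5). The binary points in $F_1 \cup F_2 \cup F_3$ are those with $x_5 \ne \max\{x_3,x_4\}$. The only other infeasible binary point is $0$, which lies in both $G$ and $H$. Thus $\{F_1,F_2,F_3,G\}$ and $\{F_1,F_2,F_3,H\}$ are maximal coverings, with least dimensions $2$ and $1$, respectively.

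In both coverings, each of the points $11100$, $11010$, $11001$, and $00000$ lies in just one member, and these four members are distinct. Hence no member can be dropped, and adding this requirement to the definition of irredundancy would not repair the statement.

The example also locates the gap in the lower bound of [6]. An estimate for faces cut off by a single inequality is applied there to a maximal infeasible face of least dimension. However, a formulation need not cut off that face with a single row. Above, the two endpoints of $H$ are cut off by different rows, and no row cuts off both.

The original formula does remain valid in several settings considered in [6]. We call $X$ *down-closed* if $x' \in X$ whenever $x'$ is binary and $x' \le x$ for some $x \in X$. Parts b) and c) below adapt classical arguments for monotone and quadratic Boolean functions, see [3].

**Proposition 6.** *A non-trivial set $X \subseteq \{0,1\}^n$ satisfies $\sigma(X) = n - \mu(X)$ in each of the following cases:*

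*a) its maximal covering is unique;*

*b) $X$ is down-closed;*

*c) $n \le 4$.*

*Proof.* In case a), the covering consists of all maximal infeasible faces. Thus $\operatorname{micb}^*(X) = \mu(X)$, and Theorem 3 applies.

In case b), freeing the coordinates that an infeasible face fixes to $0$ keeps it infeasible. The maximal infeasible faces are therefore the sets $\{x \in [0,1]^n : x \ge y\}$, where $y$ is a componentwise minimal point of $\{0,1\}^n \setminus X$. Each such $y$ lies only in its own face. Every maximal covering thus contains all these faces, and a) applies.

In case c), fix an $s$-sparse formulation with $s = \sigma(X) \ge 1$, and suppose that (4) is strict. Then some maximal infeasible face $F(y,I)$ has $|I| > s$. By maximality, for each $i \in I$ there is a point $x^i \in X$ that, within $I$, differs from $y$ exactly in coordinate $i$. If $I = [n]$, a row violated by $y$ has a zero coefficient at some $i$ and is also violated by $x^i$, which is impossible. Hence $s < |I| \le 3$.

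If $s=1$, choose distinct $i,j \in I$ and obtain $z$ from $x^i$ by replacing its $i$-th entry with that of $x^j$. If $s=2$, choose distinct $i,j,k \in I$ and let $z$ be the coordinatewise majority of $x^i,x^j,x^k$. In both cases, $z \in F(y,I)$. Moreover, on any $s$ coordinates, $z$ agrees with one of the chosen feasible points; for $s=2$, this holds because two majorities among three points share a member. Thus $z$ satisfies every row, so $z \in X$. This contradicts the infeasibility of $F(y,I)$. $\square$

In particular, Example 5 has the smallest possible dimension. The correction does not affect the use of (1) for knapsack sets, for independent sets of matroids, or for the statistics in [6, Table 2], which stop at dimension four.

## 4 Conclusion

The minimum sparsity of a non-trivial binary set follows from two direct constructions: a violated row gives an infeasible face through the violating point, and an infeasible face gives a canonical cut. They prove the characterization of Hojny, Lüthen, and Pfetsch once the covering is chosen optimally. Using all maximal infeasible faces instead gives an upper bound, which is exact for down-closed sets and for $n \le 4$, but not in general.

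The argument does not optimize the number of inequalities, since it may replace one row by many cuts. A natural further question is how many inequalities a sparsest formulation needs.

## References

[1] E. Balas and R. Jeroslow. Canonical cuts on the unit hypercube. *SIAM Journal on Applied Mathematics*, 23(1):61–69, 1972.

[2] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1):21–43, 2002.

[3] Y. Crama and P. L. Hammer. *Boolean Functions: Theory, Algorithms, and Applications*. Cambridge University Press, 2011.

[4] S. S. Dey, M. Molinaro, and Q. Wang. Approximating polyhedra with sparse inequalities. *Mathematical Programming*, 154(1):329–352, 2015. Preprint: How good are sparse cutting-planes?, arXiv:1405.1789.

[5] I. Haviv and M. Parnas. On the binary and Boolean rank of regular matrices. arXiv:2203.13073, 2022.

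[6] C. Hojny, H. Lüthen, and M. E. Pfetsch. On the size of integer programs with bounded coefficients or sparse constraints. Preprint, TU Darmstadt, version of December 2017. https://optimization-online.org/2017/06/6056/

[7] C. Hojny, H. Lüthen, and M. E. Pfetsch. Sparsity of integer formulations for binary programs. Manuscript, TU Darmstadt, June 2019. https://www2.mathematik.tu-darmstadt.de/~pfetsch/Publications/SparseIPFormulations.pdf
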